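# Branching results for vehicle routing: what is lost with the vehicle index

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Capacitated Vehicle Routing Problem with identical vehicles, Letchford and Salazar-González showed that the bounds given by the *three-index* formulation and its standard cutting planes can also be obtained in the *two-index* space. We ask whether the vehicle index is still dispensable once branching is allowed, and find that it is not.

We compare plain branch-and-bound on the vehicle assignment variables with *two-index proofs*. These start from the set partitioning relaxation and all rounded capacity inequalities, and may use arbitrary disjunctions and split cuts on the arc variables. Writing $n$ for the number of customers, we construct instances on which:

- with three vehicles and unit demands, 113 branchings on vehicle assignments prove optimality, whereas two-index proofs need $2^{\Omega(n)}$ steps;
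- with four vehicles and general demands, a constant number of such branchings suffices, whereas two-index proofs need $2^{\Omega(n)}$ steps to raise the bound above three quarters of the optimum;
- for any fixed $t$, with general demands and a fleet depending on $t$, a gap between constant and exponential size remains after all subset-row cuts on at most $t$ customers are added.

We also show that, unless $\mathcal{NP}=\text{co-}\mathcal{NP}$, no family of two-index cuts with polynomial-size validity certificates removes the gap. For every such family and every $\varepsilon>0$, there are instances on which vehicle branching needs at most $2^{n^{\varepsilon}}$ steps and two-index proofs need at least $2^{n^{1-\varepsilon}}$.

**Key words.** Vehicle routing – Branch-cut-and-price – Projection – Integer programming

## 1. Introduction

The *Capacitated Vehicle Routing Problem* (CVRP) can be written as an integer program in many ways. The *three-index* formulation records which vehicle serves each customer and traverses each arc. The *two-index* formulation records only which arcs are traversed, and the *set partitioning* formulation has a variable for each route. Successful exact algorithms have been based on the second of these (Lysgaard et al. [18]), or on the second and third together (Fukasawa et al. [10], Pecin et al. [19]).

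Letchford and Salazar-González [17] gave a theoretical reason for this preference. When the vehicles are identical, a fractional three-index solution can be averaged over the vehicles. From this they deduced that the bound obtained from so-called aggregated, one-vehicle and multiple knapsack inequalities can be matched in the two-index space ([17], Theorem 1). They concluded in favour of algorithms which combine the two-index and set partitioning variables.

The averaging argument breaks down as soon as one branches on a vehicle assignment. It seems not to have been asked whether its conclusion survives. Can a search tree for the three-index formulation always be replaced by a tree of comparable size in the two-index space, perhaps with the help of stronger cuts and cleverer disjunctions?

We answer this question in the negative. In particular, we show that:

- A replacement of polynomial size does exist if each route has a bounded number of customers and each path of the tree branches on a bounded number of customers (Theorem 1).
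- In general it does not. With three vehicles and unit demands, a three-index tree of constant size may require a two-index tree of size $2^{\Omega(n)}$, even if all set partitioning and rounded capacity constraints are available free of charge (Theorem 2).
- With general demands and four vehicles, every two-index tree of subexponential size may leave the bound 25% below the optimum (Theorem 3). With a larger fixed fleet, the separation survives the addition of subset-row cuts of any bounded order (Theorem 4).
- If $\mathcal{NP}\ne\text{co-}\mathcal{NP}$, a nearly exponential separation holds for *every* family of two-index cuts whose validity has short certificates, including families not yet discovered (Theorem 5).

These are worst-case results. The lower bounds concern disjunctions on the arc variables. They do not cover branching on loads or routes, or dominance rules.

Exponential lower bounds for the Traveling Salesman Problem were proved by Chvátal et al. [5] for cutting plane proofs, by Cook and Hartmann [6] for branch-and-cut, and by Dey et al. [8] for general disjunctions. Related bounds for other integer programs appear in [1, 7, 11]. These results start from a specified relaxation, so a new class of cuts might evade them. Karp and Papadimitriou [16] treat all classes of cuts with short certificates at once. Their argument, however, gives only a superpolynomial bound when it is applied to search trees. Theorem 5 obtains the bound $2^{n^{1-\varepsilon}}$ from the same assumption. We know of no earlier exponential lower bound for branch-cut-and-price on the CVRP, although the practical limitations of the usual branching rules are well recognised (Silva et al. [21]).

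We borrow two tools. One is the counting argument of Chvátal et al. [5] and Dadush and Tiwari [7]. The other is a 'ladder' with which Kaibel and Weltge [15], building on Jeroslow [14], bounded the number of inequalities in formulations of the Traveling Salesman Problem. Our main idea is to use many ladders at once, so that any valid inequality which cuts off two of our integer points must by itself refute a hard combinatorial problem.

The paper is arranged as follows. Section 2 defines the formulations and proofs, and treats short routes. Section 3 develops the lower bound method. Sections 4 and 5 apply it to unit demands and to co-located customers, respectively. Section 6 deals with arbitrary families of cuts, and Section 7 contains some closing remarks.

Our notation follows [17]. The graph is complete and directed, with depot $0$, customer set $V_c=\{1,\dots,n\}$ and arc set $A$. Arc $(i,j)$ costs $c_{ij}$, and customer $i$ has demand $q_i>0$. There are $m\le n$ identical vehicles of capacity $Q$, not all of which need be used. The sets of arcs leaving and entering $S$ are $\delta^+(S)$ and $\delta^-(S)$. We write $x(F)$ and $q(S)$ for sums of components.

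## 2. The CVRP: formulations and proofs

### 2.1. The formulations

The two-index formulation minimises $cx$ over the binary vectors $x$ satisfying

$$x(\delta^+(\{i\}))=x(\delta^-(\{i\}))=1\qquad(i\in V_c),\tag{1}$$

$$x(\delta^+(\{0\}))\le m,\tag{2}$$

$$x(\delta^+(S))\ge\lceil q(S)/Q\rceil\qquad(S\subseteq V_c).\tag{3}$$

The constraints (3) are the *rounded capacity* (RC) inequalities. Let $\Omega$ be the set of feasible elementary routes, and let $\chi^r$ be the arc incidence vector of route $r$. The set partitioning variables are introduced through

$$x=\sum_{r\in\Omega}z_r\chi^r,\qquad z\ge0.\tag{4}$$

Let $P$ be the polytope of vectors $x$ which satisfy (1)–(4) for some $z$. By the results of [17], $P$ satisfies the subtour elimination and knapsack large multistar inequalities. It is also at least as strong as the LP relaxations of the one-, two- and multi-commodity flow formulations of the CVRP studied there.

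The three-index formulation has binary variables $x^k_{ij}$ and $y^k_i$ for $k=1,\dots,m$. It minimises $\sum_k cx^k$ subject to

$$x^k(\delta^+(\{i\}))=x^k(\delta^-(\{i\}))=y^k_i\qquad(\text{all }k;\ i\in V_c\cup\{0\}),\tag{5}$$

$$x^k(\delta^+(S))\ge y^k_i\qquad(\text{all }k;\ i\in S\subseteq V_c),\tag{6}$$

$$\sum_{i\in V_c}q_iy^k_i\le Q\qquad(\text{all }k),\tag{7}$$

$$\sum_k y^k_i=1\qquad(i\in V_c).\tag{8}$$

Taking $S=V_c$ in (6) gives $y^k_0\ge y^k_i$ for every customer $i$.

### 2.2. Branch-and-cut proofs

A *disjunction* is a pair of inequalities $\pi x\le\pi_0$ and $\pi x\ge\pi_0+1$, where $\pi$ and $\pi_0$ are integral. Its two *sides* in a polytope are the parts which satisfy the respective inequalities.

**Definition 1.** *A* proof *for a polytope $R$ is a rooted tree with a polytope at each node. The root has $R$, and every leaf has the empty set. Each inner node selects a disjunction and does one of two things. It may* branch*, creating one child for each side. Or it may* cut*, creating a single child by adding an inequality valid for both sides. The* size *of the proof is the number of inner nodes.*

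We compare two ways of showing that the optimum exceeds a number $\gamma$.

- A *two-index proof* is a proof for $\{x\in P: cx\le\gamma\}$.
- A *vehicle-branching proof* is a proof for the LP relaxation of (5)–(8), with the constraint $\sum_kcx^k\le\gamma$ added, which never cuts and branches only on single $y$-variables.

This comparison is generous to the two-index side. Column generation and RC inequalities cost nothing. Branching on arcs, cutsets or clusters is allowed, and so are local Gomory and split cuts of any rank in the $x$-space.

Any two-index proof can be carried out in the three-index space, by substituting $\sum_kx^k$ for $x$ and adding the inequalities that define $P$. Our concern is with the opposite direction.

### 2.3. Short routes

The averaging argument of [17] can be rescued at a price exponential in the route length.

**Theorem 1.** *Suppose that $n\ge2$ and that no feasible route has more than $L$ customers. Suppose also that there is a vehicle-branching proof in which each root-to-leaf path branches on variables of at most $D\ge1$ different customers. Then the same bound has a two-index proof of size $n^{O(LD)}$.*

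*Proof.* First branch on $x(\delta^+(\{0\}))$ until it has a fixed value $m'\le m$. Then walk down the given tree, taking $y^k_0=1$ if and only if $k\le m'$.

When the tree branches on $y^k_i$ and the route of customer $i$ is not yet known, we determine this route. We follow arcs forwards and then backwards from $i$ until the depot is reached. Each arc is identified by at most $n$ branchings on single variables, which leave at most $n$ non-empty nodes. A node is empty, by (1) or (3), if the fixed arcs conflict, close a subtour or form a path of demand above $Q$. So at most $L+1$ arcs are needed per route.

Number the routes in order of discovery, and take $y^k_i=1$ if and only if $i$ lies on route $k$. If more than $m'$ routes are found, the node is empty. The resulting tree has size $n^{O(LD)}$.

Suppose that the walk reaches a leaf with routes $r_1,\dots,r_j$ fixed, and that our node contains a point $x$. Let $U$ be the set of remaining customers, and put $x'=x-\sum_{k\le j}\chi^{r_k}$. Then $x'$ uses only arcs within $U\cup\{0\}$, and (3) gives $m'-j\ge q(U)/Q$. Set

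- $x^k=\chi^{r_k}$ for $k\le j$,
- $x^k=x'/(m'-j)$ for $j<k\le m'$,
- $x^k=0$ for $k>m'$,

and define $y$ by (5). Constraints (7) and (8) hold, and (6) follows from (3). We have thus constructed a point in an empty leaf, a contradiction. □

We will see that an exponential dependence on $L$ is unavoidable.

## 3. Networks and ladders

### 3.1. A counting argument

The following is a variant of arguments in [5, 7, 15].

**Proposition 1.** *Let $R$ be a polytope, and let $H$ be a finite set of integer points whose affine hull has dimension at most $N$. Suppose that the midpoint of any two distinct members of $H$ lies in $R$. Then the size $\theta$ of any proof for $R$ satisfies $(2\theta+1)(N+1)\ge|H|$.*

*Proof.* Fix a finite system of inequalities describing $R$, and work in the affine hull of $H$. By Helly's theorem, some $N+1$ or fewer of the inequalities at each leaf are inconsistent. At a node which adds a cut, apply Helly's theorem to each side together with the open half-space violating the cut. This shows that at most $N+1$ of the node's inequalities suffice to make the cut valid on that side.

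Mark those of the selected inequalities which belong to the system for $R$. At most $(2\theta+1)(N+1)$ are marked. Each is violated by at most one member of $H$, since otherwise a midpoint would violate it.

If $|H|$ were larger, some $h\in H$ would satisfy all marked inequalities. Follow $h$ down the tree. By induction, it satisfies every inequality added on the way. It therefore satisfies the inconsistent system selected at a leaf, which is impossible. □

### 3.2. Midpoints

A *network* is a directed multigraph whose vertices are the depot and some *junctions*. Its arcs are called *links*, and each link carries a non-empty list of customers. Every junction has two entering and two leaving links. We write $\kappa$ for the number of links leaving the depot, and assume $\kappa\le m$.

To obtain a CVRP instance, fix $N\ge2$ and replace each junction by a *ladder* of unit-demand customers $u_0,\dots,u_N,v_0,\dots,v_N$. The entering links end at $u_0$ and $v_0$, and the leaving links start at $u_N$ and $v_N$. Each link becomes a directed path through its customers. The *network arcs* are the arcs of these paths, together with the arcs from $\{u_{a-1},v_{a-1}\}$ to $\{u_a,v_a\}$ in each ladder, for $a=1,\dots,N$.

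A vector $s\in\{0,1\}^N$ selects two disjoint paths through a ladder. At step $a$ they use $(u_{a-1},u_a)$ and $(v_{a-1},v_a)$ if $s_a=0$, and the two crossing arcs otherwise. The path from $u_0$ ends at $u_N$ if $s$ has an even number of ones, and at $v_N$ if it has an odd number.

A *setting* declares each junction even or odd. A *trail* is a walk in the network which leaves the depot, repeats no link, and stops on its first return to the depot. Each setting divides the links into $\kappa$ trails and possibly some closed walks which miss the depot. Every trail occurs in some setting.

Choosing vectors of the prescribed parities turns a trail into a route, whose load does not depend on the choice. The trail is *feasible* if this load is at most $Q$.

For even $s$, let $\xi(s)\in\{0,1\}^A$ consist of all arcs on links, together with the arcs selected by $s$ in *every* ladder. Let $H$ be the set of these $2^{N-1}$ points. Since $\xi$ is an affine map, the affine hull of $H$ has dimension at most $N$. From now on, a *midpoint* is a vector $\bar x=(\xi(s)+\xi(s'))/2$, with $s,s'$ even and distinct. Every midpoint satisfies (1) and (2).

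Fix a midpoint, and a coordinate in which $s$ and $s'$ differ. Flipping this coordinate in both vectors gives odd vectors $\tilde s,\tilde s'$ with $\tilde s+\tilde s'=s+s'$, as in [15]. Given a setting $\sigma$, let $\xi_1(\sigma)$ use $s$ at the even junctions and $\tilde s$ at the odd ones. Define $\xi_2(\sigma)$ likewise from $s'$ and $\tilde s'$. Then

$$\bar x=\tfrac12\big(\xi_1(\sigma)+\xi_2(\sigma)\big)\qquad\text{for every setting }\sigma.\tag{9}$$

A trail $\tau$ of $\sigma$ becomes a route $r_1(\tau)$ in $\xi_1(\sigma)$ and a route $r_2(\tau)$ in $\xi_2(\sigma)$. These routes depend only on $\tau$, and not on the rest of $\sigma$.

**Proposition 2.** *Let $\bar x$ be a midpoint.*

*(a) If some setting divides all the links into feasible trails, then $\bar x$ is the average of two feasible solutions, each using $\kappa$ vehicles and only network arcs.*

*(b) If, in some setting, $j$ different trails each contain a link carrying a customer of $S\subseteq V_c$, then $\bar x(\delta^+(S))\ge j$.*

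*(c) Suppose that feasible trails are given non-negative weights, so that each link has total weight one. Give half of the weight of each trail $\tau$ to $r_1(\tau)$ and half to $r_2(\tau)$. The resulting vector $z$ satisfies (4) with $x=\bar x$. In particular, $\bar x(\delta^+(S))\ge1$ for all non-empty $S\subseteq V_c$.*

*Proof.* Parts (a) and (b) follow from (9).

In (c), the arcs on links receive weight one. At a junction, the weights of the passages from entering to leaving links form a doubly stochastic $2\times2$ matrix. So the two even passages have a common weight $\lambda$, and the two odd passages have weight $1-\lambda$. The paths selected by $s$ and $s'$ then receive weight $\lambda/2$ each, and those selected by $\tilde s$ and $\tilde s'$ receive $(1-\lambda)/2$ each. Since $\tilde s+\tilde s'=s+s'$, these add up to $\bar x$ on the ladder.

Finally, the routes through any customer of $S$ have total weight one, and all of them leave $S$. □

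Thus a midpoint, although its flow on every link is integral, does not say which entering link is continued by which leaving link. A similar loss of information is known in split delivery problems (Belenguer et al. [2]).

Our networks will be built from *lanes*, which are paths from the depot back to the depot. When two lanes pass through a junction, 'even' means that each continues along itself, and 'odd' means that they are swapped.

## 4. The CVRP with unit demands

Let $\Phi$ be a CNF formula with variables $X_1,\dots,X_p$ and $h\ge1$ clauses, each consisting of three literals on distinct variables.

We use three lanes. For $i=1,\dots,p$ in turn, place three junctions on them, in this order:

- an *exchange*, on lanes 2 and 3;
- a *fork*, on lanes 1 and 2;
- a *merge*, on lanes 1 and 2.

Between the fork and the merge, lane 1 is the *track* of the literal $X_i$, and lane 2 is the track of $\neg X_i$. The link leaving the exchange in lane 3 is a *bypass*.

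For each clause, insert one further junction on the track of each of its literals. Join these three junctions in a directed *triangle* by three new links. At such a junction, 'even' means that the track and the triangle each continue along themselves.

The first link of lane 1 is the *main* link. The triangle links, the bypasses, and the first links of lanes 2 and 3 are *long*. There are $\ell=3h+p+2$ long links. Every other link is *short* and carries one customer. Let $\Lambda$ be the total number of customers on short links and in ladders. Put $\Lambda+1$ customers on each long link and $(\ell-1)(\Lambda+1)$ on the main link, and set

$$Q=(\ell-1)(\Lambda+1)+\Lambda .$$

All demands are one, and $m=3$. Network arcs cost 1 and all other arcs cost 2, so the triangle inequality holds. Note that $n=2Q+1=\Theta((p+h)^2N)$.

A trail starting with the main link is feasible if and only if it contains no long link. Every other trail is feasible, since it misses the main link and at least one long link.

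Call a setting *regular* if all exchanges are even, each fork has the parity of its merge, and each triangle has at most one odd junction. In a regular setting, the third trail follows lane 3. For each variable, the second trail takes a track of our choice, and the first trail takes the other. An odd junction on a triangle sends the trail passing there once round the triangle.

**Proposition 3.** *For the above instance:*

*(a) every midpoint lies in $P$ and costs $n+3$;*

*(b) if $\Phi$ is satisfiable, every midpoint is the average of two feasible solutions of cost $n+3$;*

*(c) if $\Phi$ is unsatisfiable, there is a vehicle-branching proof of size $3\cdot2^p+3\ell+2$ that the optimum exceeds $n+3$.*

*Proof.* (a) The cost is clear. To obtain (4), we describe three random trails, each of total weight one.

The first starts with the main link. It takes a uniformly random track at each fork, and returns to lane 1 at the merge.

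The other two, the *collectors*, start in lanes 2 and 3. At each exchange, a collector chooses lane 2 or lane 3 with equal probability. If it chooses lane 2, it takes a uniformly random track and returns to lane 2 at the merge. All choices are independent. Each track thus has weight $\frac12+\frac14+\frac14=1$, and the other links on the lanes also have weight one.

A collector meets a given triangle with probability $1-(3/4)^3=37/64$. If it does, let it go round the triangle at the first meeting with probability $32/37$. Each triangle link then has weight $\frac12+\frac12=1$. All these trails are feasible, so Proposition 2(c) gives (4). It also gives (3) for $|S|\le Q$.

If $|S|>2Q$, then $S=V_c$ and (3) holds. Suppose that $Q<|S|\le2Q$. If $S$ misses the main link, it must meet every long link, including the first links of lanes 2 and 3. If $S$ meets the main link, it must also meet a long link, and some regular setting puts that link on the second or third trail. In both cases Proposition 2(b) gives $\bar x(\delta^+(S))\ge2$.

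(b) Take a regular setting in which the second trail uses the tracks of the true literals and goes round every triangle. Apply Proposition 2(a).

(c) The tree is built in four steps.

*Step 1.* Branch on $y^1_0,y^2_0,y^3_0$ in turn. Each zero-branch is empty, because two vehicles cannot carry $2Q+1$ units. In the remaining node the total flow is $n+3$, so only arcs of cost 1 carry flow. Hence $y^k$ is constant on the customers of each link, and equals the flow of vehicle $k$ along that link.

*Step 2.* Branch on $y^1$, and then on $y^2$ in the zero-branch, for a customer on the main link. In each of the three resulting nodes, some vehicle $k$ has flow one on the main link.

*Step 3.* For each long link in turn, branch on $y^k$ for one of its customers. Each one-branch violates (7).

*Step 4.* For each variable $X_i$, branch on $y^k$ for a customer on the track of $X_i$. This takes $2^p-1$ branchings.

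Suppose that a final node contains a point. Vehicle $k$ has flow one on the main link and no flow on any long link. By flow conservation, its flow is constant along each track, and the two tracks of each variable carry one unit between them. By Step 4, it uses one track of each variable in full. Declare the corresponding literals false. Some clause then has three false literals.

Let $S$ consist of the customers on the triangle of this clause and in its three ladders. The network arcs leaving $S$ lie on tracks used in full by vehicle $k$. By (6), we have $y^{k'}_i=0$ for all $i\in S$ and $k'\ne k$. But $y^k_i=0$ for the customers on the triangle links, which contradicts (8).

The size of the tree is $3+2+3(\ell+2^p-1)$. □

**Theorem 2.** *There are arbitrarily large instances with three vehicles, unit demands, costs in $\{1,2\}$ and optimum $n+4$ with the following property. The fact that the optimum exceeds $n+3$ has a vehicle-branching proof of size 113, but every two-index proof of it has size $2^{\Omega(n)}$.*

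*Proof.* Let $\Phi$ consist of all eight clauses on three variables. Then $\ell=29$ and $n=\Theta(N)$. Propositions 1 and 3 give the two bounds.

It remains to adjust one cost so that the optimum is $n+4$. Any assignment violates exactly one clause. So some regular setting has three feasible trails and leaves out just one triangle. Let $i,i'$ be consecutive customers on the first link of lane 3, and let $j,j'$ be consecutive customers on a link of that triangle. Replacing $(i,i')$ and $(j,j')$ by $(i,j')$ and $(j,i')$ gives a feasible solution. Reduce $c_{ij'}$ to 1, so that this solution costs $n+4$.

The midpoints are unaffected. So is the proof of Proposition 3(c). Indeed, after Step 1, customer $i'$ can be entered only from $i$, and so $(i,j')$ carries no flow. □

The rule of Ryan and Foster [20] branches on whether two customers share a route. Unlike branching on arcs, it changes the structure of the pricing problem. On our instances this is an exponentially good bargain.

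**Corollary 1.** *The instances of Theorem 2 are solved from the relaxation (1)–(4) by 36 Ryan–Foster branchings.*

*Proof.* Fix a customer $i_0$ on the main link. Perform Steps 3 and 4, branching on whether $i$ shares a route with $i_0$ instead of on $y^k_i$. This takes $29+7$ branchings.

Suppose that a final node contains a point $(x,z)$ of cost at most $n+3$. By (2) and (3), $\sum_rz_r=3$. Let $x^1$ be the part of (4) coming from routes through $i_0$, and let $x^2=x^3=(x-x^1)/2$. Each $x^k$ is a convex combination of feasible routes, so (5)–(8) hold. This gives a point in an empty node of the vehicle-branching proof. □

## 5. The CVRP with co-located customers

In this section $c_{0i}=c_{i0}=1$ for each customer $i$, and all other costs are zero. Since the costs are symmetric, the lower bounds apply to the undirected CVRP as well: one simply replaces each edge variable by $x_{ij}+x_{ji}$.

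We also admit cuts on the route variables. Regard a route as a set of customers. A *$t$-row cut* is an inequality

$$\sum_{r\in\Omega}g(r\cap T)\,z_r\le\beta,$$

where $T\subseteq V_c$, $|T|\le t$, $g(\emptyset)=0$, and $\sum_kg(T_k)\le\beta$ for every partition $\{T_k\}$ of $T$. These cuts include the subset-row inequalities of Jepsen et al. [13] on at most $t$ customers. They also include every Chvátal–Gomory cut derived from at most $t$ of the set partitioning equations for the customers.

Let $P^t$ be the polytope of points in $P$ for which $z$ can be chosen to satisfy all $t$-row cuts. Note that $P^1=P$.

### 5.1. From bin packing to routing

Take a set $E$ of items with positive integer weights $w_e\le W$, such that $w(E)=\kappa W$ for an integer $\kappa\ge2$. Let $\kappa^*$ be the least number of bins of capacity $W$ which hold the items. Take any $m\ge\kappa^*$ and $t\ge1$.

We use $\kappa$ lanes. A *block* is a sequence of $O(\kappa^2)$ junctions on these lanes whose settings can realise every permutation of the lanes. (The comparisons of bubble sort provide one.) For each item $e$ in turn, lay down $t+1$ blocks. The link leaving the last of them in lane 1 carries a single *heavy* customer, which we identify with $e$. Every other link carries one customer of unit demand.

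Let $\Lambda$ be the number of unit-demand customers, including those in ladders. Set

$$q_e=(\Lambda+1)w_e,\qquad Q=(\Lambda+1)W+\Lambda .$$

A route is feasible if and only if its heavy customers have total weight at most $W$. So the optimum is $2\kappa^*$. Moreover, every assignment of the heavy customers to the $\kappa$ trails is realised by some setting.

A random set $B\subseteq E$, with $w(B)\le W$, is called *$t$-consistent* if the following holds. For each $E'\subseteq E$ with $|E'|\le t$, there is a random map $\varphi:E'\to\{1,\dots,\kappa\}$ such that $\varphi^{-1}(k)$, with $k$ uniform and independent of $\varphi$, has the same distribution as $B\cap E'$. For $t=1$, this just says that each item belongs to $B$ with probability $1/\kappa$.

**Proposition 4.** *For the above instance:*

*(a) if a $t$-consistent random set exists, every midpoint lies in $P^t$ and costs $2\kappa$;*

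*(b) if $\kappa^*=\kappa$, every midpoint is the average of two feasible solutions of cost $2\kappa$;*

*(c) there is a vehicle-branching proof of size less than $m^{|E|}$ that the optimum exceeds $2\kappa^*-1$.*

*Proof.* Part (b) follows from Proposition 2(a). For (c), branch until each heavy customer is assigned to a vehicle. At a leaf, either (7) is violated or at least $\kappa^*$ vehicles have $y^k_0=1$. In the second case the cost is at least $2\kappa^*$.

For (a), fix one setting of a block for each permutation. Consider the following experiment. Place $\kappa$ vehicles on the lanes in uniformly random order, and let each block independently realise a uniformly random permutation.

Define a random trail $\tau$ by first drawing $B$, and then drawing the trail of vehicle 1 in the experiment, conditional on its heavy customers being exactly $B$. This trail is always feasible. Give each trail a weight equal to $\kappa$ times its probability.

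Fix $b\in\{1,2\}$ and $T\subseteq V_c$ with $|T|\le t$. We claim that $r_b(\tau)\cap T$ is distributed as a uniformly chosen part of some random partition of $T$ into $\kappa$ possibly empty parts.

Among the $t+1$ blocks preceding each heavy customer, select one whose ladders and internal links contain no customer of $T$. The selected blocks cut the rest of the network into *segments*. The first segment has no heavy customer, and each of the others has exactly one.

The *state* of a segment consists of its setting and the order in which the vehicles enter it. Because the selected blocks realise independent uniform permutations, the states of the segments are independent. The customers that a vehicle visits in a segment are determined by the state of that segment.

Let $E'$ be the set of heavy customers in segments meeting $T$, so that $|E'|\le t$. Draw the corresponding map $\varphi$, and condition the experiment on vehicle $\varphi(e)$ visiting $e$ for each $e\in E'$. The $\kappa$ routes partition $T$. For a fixed vehicle $k$, the parts of its route in different segments remain independent. In the segment of $e\in E'$, the distribution of that part is as follows:

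- If $\varphi(e)=k$, it is the distribution conditional on $k$ visiting $e$.
- If $\varphi(e)\ne k$, it is the distribution conditional on $k$ not visiting $e$, by symmetry among the other vehicles.

Exactly the same description applies to $r_b(\tau)$, with $B\cap E'$ in place of $\varphi^{-1}(k)$. The claim now follows from $t$-consistency.

Taking $|T|=1$ shows that every link has weight one. So Proposition 2(c) provides a vector $z$ satisfying (4). By the claim, the left-hand side of any $t$-row cut at $z$ is an average of sums $\sum_kg(T_k)$ over partitions of $T$. It is therefore at most $\beta$.

It remains to check (3) when $q(S)>jQ$ for an integer $j\ge1$. Such a set contains at least $j+1$ heavy customers, and $j+1\le\kappa$ because $q(V_c)\le\kappa Q$. Some setting puts these customers on different trails, so Proposition 2(b) applies. □

### 5.2. A gap of one quarter

The following bin packing instances are of the kind used by Caprara et al. [3]. Let $G$ be a simple bridgeless cubic graph, with vertices numbered $1,2,\dots$, and let the items be its edges. Put

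$$w_{uv}=4^u+4^v,\qquad W=\sum_u4^u .$$

Then $\kappa=3$. The digits of the weight of an edge set in base 4 are its vertex degrees, so a set has weight $W$ if and only if it is a perfect matching. Hence $\kappa^*=3$ if $G$ is 3-edge-colourable. Otherwise $\kappa^*=4$, since every simple cubic graph is 4-edge-colourable (Vizing [22]).

By Edmonds' matching polytope theorem [9], the vector $(\frac13,\dots,\frac13)$ is a convex combination of perfect matchings of $G$. This gives a 1-consistent random set.

**Theorem 3.** *There are arbitrarily large instances with four vehicles, co-located customers and optimum 8 with the following property. Optimality has a vehicle-branching proof of constant size, but every two-index proof that the optimum exceeds 6 has size $2^{\Omega(n)}$.*

*Proof.* Let $G$ be the Petersen graph, which is not 3-edge-colourable. Take $m=4$ and $t=1$. Then $n=\Theta(N)$, and Propositions 1 and 4 apply. □

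### 5.3. Subset-row cuts

**Theorem 4.** *For every $t$ there is a fleet size $m$, and there are arbitrarily large instances with co-located customers, with the following property. Optimality has a vehicle-branching proof of constant size, but every two-index proof of optimality has size $2^{\Omega(n)}$, even if $P$ is replaced by $P^t$. The constants depend on $t$.*

*Proof.* By Propositions 1 and 4, it suffices to find one bin packing instance with $\kappa^*>\kappa$ and a $t$-consistent random set.

Take an odd integer $d>\max\{t,3\}$, and let $G$ be the toroidal grid $C_d\times C_6$. Its six *rows* are odd cycles of length $d$, and its $d$ *columns* are cycles of length 6. The items are the edges of $G$. A *star* is the set of four edges at a vertex. Let $\mathcal W$ be the affine space of weightings under which every star has weight one. It contains $(\frac14,\dots,\frac14)$.

We show that the stars are the only edge sets $F$ with $w(F)=1$ for all $w\in\mathcal W$. Such a set has $|F|=4$, and its incidence vector is a linear combination of stars. So there are numbers $a_v$ such that $a_u+a_v$ equals 1 on the edges of $F$ and 0 on all other edges.

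Some row and some column avoid $F$. They lie in one component $K$ of $G-F$. As $K$ contains an odd cycle, $a$ vanishes on $K$. Since $F$ is non-empty, some vertex $v$ lies outside $K$. The row of $v$ and the column of $v$ both meet $K$, so each contains two edges of $F$. This accounts for all of $F$. Hence $v$ is the only vertex outside $K$, and $F$ is its star.

We can therefore choose a positive rational $w\in\mathcal W$ for which only the stars have weight one, because this means avoiding finitely many proper affine subspaces. Scale $w$ by a common denominator $W$. The total weight is $\kappa W$, with $\kappa=3d$. A packing into $\kappa$ bins would partition the edges into stars, and $G$ would then be bipartite. So $\kappa^*>\kappa$.

Let $B$ be the star of a uniformly random vertex, and let $|E'|\le t<d$. There are two adjacent columns which are joined by no edge of $E'$. Deleting the six edges between them leaves a bipartite graph containing $E'$, with $\kappa$ vertices in each colour class. Choose one of the two classes at random, identify it with $\{1,\dots,\kappa\}$, and let $\varphi(e)$ be the end of $e$ in that class. Then $\varphi^{-1}(k)$ is the intersection of $E'$ with the star of a uniformly random vertex, as required. □

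## 6. Arbitrary families of cuts

One might hope that further research on the two-index polytope will close these gaps. We now show that this is unlikely.

**Definition 2.** *A* family of cuts *$\mathcal F$ assigns to each instance and each $\gamma$ a set of inequalities in $x$, satisfied by all feasible solutions of cost at most $\gamma$. The family is* certifiable *if these inequalities have encoding length polynomial in that of the instance and $\gamma$, and membership in the set is in $\mathcal{NP}$. A two-index proof* with *$\mathcal F$ has all of these inequalities added at the root.*

The RC and comb inequalities are certifiable. So is the output of any polynomial-time separation routine, exact or heuristic, run on points of polynomial encoding length. So too is a description of the projection of any compact formulation which can be written down in polynomial time, with Farkas multipliers as the certificates. A finite union of certifiable families is certifiable.

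**Theorem 5.** *Suppose that $\mathcal{NP}\ne\text{co-}\mathcal{NP}$. Let $\mathcal F$ be certifiable, and let $\varepsilon>0$. Then there are arbitrarily large instances, and values $\gamma$, such that the optimum is shown to exceed $\gamma$ by a vehicle-branching proof of size at most $2^{n^\varepsilon}$, whereas every two-index proof of this with $\mathcal F$ has size at least $2^{n^{1-\varepsilon}}$. The instances can be chosen to have either*

*(a) three vehicles, unit demands and costs in $\{1,2\}$, with $\gamma=n+3$; or*

*(b) four vehicles, co-located customers and optimum 8, with $\gamma=6$.*

*Proof.* Fix an integer $C>2/\varepsilon$. We first prove (a). Given a formula $\Phi$, put $\mu=p+h$ and $N=\mu^C$. Consider the following nondeterministic polynomial-time algorithm.

1. Construct the instance of Section 4.
2. Guess a midpoint, an inequality, and a certificate that the inequality belongs to $\mathcal F$.
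3. Accept if the certificate is correct and the midpoint violates the inequality.

By Proposition 3(b), the algorithm never accepts a satisfiable formula. If it accepted all but finitely many unsatisfiable formulas, we would have $\mathcal{NP}=\text{co-}\mathcal{NP}$. So there are infinitely many unsatisfiable formulas for which *every* midpoint satisfies *every* inequality of $\mathcal F$.

For these formulas, Proposition 3(a) shows that all midpoints lie in the root polytope. By Proposition 1, the size $\theta$ of a two-index proof with $\mathcal F$ satisfies $(2\theta+1)(N+1)\ge2^{N-1}$. By Proposition 3(c), there is a vehicle-branching proof of size $2^{O(\mu)}$. Since $\mu^C\le n=O(\mu^{C+2})$, we have $\mu\le n^{1/C}$ and $N=\Omega(n^{1-2/(C+2)})$. Both bounds follow when $\mu$ is large.

For (b), use the instances of Subsection 5.2 with $m=4$, $t=1$ and $\mu=|E|$, and use Proposition 4 in place of Proposition 3. Deciding whether a cubic graph is 3-edge-colourable is $\mathcal{NP}$-complete (Holyer [12]). It remains so for bridgeless graphs, since a cubic graph with a bridge is never 3-edge-colourable. The rest of the argument is unchanged. □

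The complexity assumption cannot be dropped. If $\mathcal{NP}=\text{co-}\mathcal{NP}$, then for integer data the inequality $cx\ge\gamma+1$, whenever it is valid, forms a certifiable family. This family empties the root.

A stronger assumption, a nondeterministic form of the exponential time hypothesis (see [4]), makes the vehicle-branching proofs polynomial.

**Corollary 2.** *Suppose that, for some $\delta>0$, no nondeterministic algorithm recognises the unsatisfiable 3-CNF formulas on $p$ variables in time $O(2^{\delta p})$. Then, for every certifiable $\mathcal F$, there are arbitrarily large instances of type (a) which have vehicle-branching proofs of polynomial size, but on which two-index proofs with $\mathcal F$ need size $2^{\Omega(n/\log^6n)}$.*

*Proof.* We may assume that no clause is repeated, so that $h=O(p^3)$. Take $N=\lceil2^{\eta p}\rceil$, where $\eta>0$ is so small that the algorithm above runs in time $O(2^{\delta p})$. The algorithm must again fail to accept infinitely many unsatisfiable formulas. Now $2^p\le n^{1/\eta}$ and $n=O(p^6N)$, and the bounds follow as before. □

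## 7. Conclusion

The bounds given by the standard three-index cutting planes can be projected into the two-index space, but the search trees in general cannot. The loss is polynomial when routes are short and few customers are branched on. Otherwise it can be exponential, even with three vehicles and unit demands. Column generation does not prevent this, and neither, for suitable fixed fleets, do subset-row cuts of bounded order. Unless $\mathcal{NP}=\text{co-}\mathcal{NP}$, no certifiable family of two-index cuts prevents it.

Our instances are artificial, and we make no claim about typical ones. Their symmetry, however, is not essential in Theorems 2–4. Each leaf of the vehicle-branching proofs has LP value strictly above $\gamma$. So, for small $\eta>0$, both size bounds persist with $\gamma+\eta$ in place of $\gamma$ when each cost is changed by less than $\eta/(n+m)$. The results suggest that, when routes are long, an exact algorithm should retain some means of branching on which customers travel together.

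Two questions remain open. Does the vehicle index also give an exponential advantage over branching on integer load variables? And is an exponential separation possible when the route length is bounded, but the tree may branch on many customers?
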